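# Root-n regression with probabilistic networks under severe degree heterogeneity and bounded average degree

Claude

*Autonomous unpublished manuscript*

## Abstract

In the probabilistic network regression of Zhang, Ye and Huang, a response depends on the latent position of its node and on a peer average weighted by the edge probabilities of a logistic latent space model. Their root-$n$ inference requires expected degrees above $\sqrt n$, and the requirement grows with node-effect heterogeneity. We construct estimators that remove the dependence on the heterogeneity ratio and can use heterogeneity to their advantage. First, polylogarithmic network information suffices for asymptotic normality with the oracle covariance, that is, the covariance available when the network parameters are known. Second, if the network has hubs whose latent positions fill a ball, root-$n$ estimation and valid confidence regions are possible at bounded average degree, although a positive fraction of the nodes is then isolated. In a two-tier family of such networks, lower bounds show that the degree requirements are sharp: the root-$n$ rate needs average degree bounded away from zero, and the oracle covariance needs it to diverge, however slowly.

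**Keywords:** degree heterogeneity, latent space model, network-linked data, peer effect, sparse network

## 1 Introduction

When responses are observed on the nodes of a network, linked nodes may behave alike because they influence each other or because they share unobserved traits. Zhang, Ye and Huang (2026), hereafter ZYH, model both mechanisms. The edges $a_{ij}=a_{ji}$, $i<j$, are independent Bernoulli variables from the latent space model of Hoff et al. (2002) and Ma et al. (2020),

$$\operatorname{logit}p_{ij}=\theta_{ij}=\alpha_i^*+\alpha_j^*+z_i^{*\top}z_j^*,\qquad p_{ii}=0,\tag{1}$$

and the responses satisfy

$$y=X\beta^*+Z^*\eta^*+\gamma^*Wy+\epsilon,\qquad W_{ij}=p_{ij}/d_i,\qquad d_i=\sum_jp_{ij}.\tag{2}$$

ZYH substitute a local maximizer of the network likelihood into a quasi-likelihood for (2). Let $s_n/n$ and $K_ns_n/n$ be their lower and upper envelopes for $p_{ij}(1-p_{ij})$. Their Theorem 2 gives the rate $n^{-1/2}+K_n^2/s_n$, and asymptotic normality when $\sqrt nK_n^2/s_n\to0$.

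This theorem has two limitations. The first concerns heterogeneity: its assumptions force $K_n=o(n^{1/8})$, and a single node with an extreme effect inflates $K_n$. The second concerns sparsity: normality requires every expected degree to exceed $\sqrt n$. A network in which most nodes have a few ties and a minority have many is excluded.

The closest other work is Hayes and Levin (2026), who prove root-$n$ normality for a plug-in estimator in a low-rank version of (2). As they note, their results need comparatively high density. Li, Wu, Cui, Xu and Zhu (2025) and Tian et al. (2026) develop inference for (1) with node effects of bounded range. Cai (2022) and Li, Chakraborty and Lunde (2025) correct the bias of regressions on network statistics in sparse graphs, and Cai lists bounded degree as an open case. At bounded degree an individual position cannot be estimated consistently, so refining a plug-in argument is not enough.

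Our approach separates two tasks. On a reference set of well-connected nodes, we estimate smooth functionals of the network parameters with negligible bias. For every other node, we form a statistic that is linear in its edges and has mean proportional to $(1,z_i^{*\top})^\top$, up to a negligible error. The unknown proportionality factor acts only as a regression weight, so the node's position is never estimated.

Several ingredients have earlier sources. Taylor expansion with an independent subsample in each argument comes from Koltchinskii and Li (2023); see also Robins et al. (2008) and Bonhomme et al. (2024). Moment conditions that hold for all values of the incidental parameters are the subject of Bonhomme (2012) and Bonhomme et al. (2026), and Jiang (2026) likewise avoids estimating individual covariates in topic models. Our integration by parts is that of Stein (1981) and Stoker (1986). Least squares for spatial autoregressions with diffuse weights is due to Lee (2002). Our pilot estimator adapts the pairwise conditioning of Rasch (1961) and the convex relaxation of Ma et al. (2020).

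We obtain three results on the regression parameters.

1. Theorem 2 gives the root-$n$ rate and the normal limit of ZYH, with the same covariance, whenever $s_n\ge\lceil\log n\rceil^{20}$. There is no condition on $K_n$.
2. Theorem 3, the main result, gives root-$n$ inference in networks with suitable hubs when the other nodes have bounded expected degree. It gives the oracle covariance under arbitrarily slow degree growth.
3. Theorem 4 shows that these two requirements on the low-degree nodes cannot be dropped.

Section 2 defines the estimators and Section 3 states the theory. Section 4 treats a two-tier network and Section 5 summarizes. The proofs are in the Supplementary Materials.

**Notations.** Put $L=\lceil\log n\rceil$, $\operatorname{expit}(u)=(1+e^{-u})^{-1}$ and $w_{ij}=p_{ij}(1-p_{ij})$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The norms $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the Frobenius and entrywise maximum norms. We write $v^{\otimes2}=vv^\top$ and $\operatorname{sym}(U)=(U+U^\top)/2$. For an array $\delta=(\delta_j)$ of node blocks in $\mathbb C^{r+1}$, let $|\delta|_\infty=\max_j\|\delta_j\|$ and $|\delta|_1=\sum_j\|\delta_j\|$. The gradient in block $j$ is $\nabla_j$, and $Df[v]$ is a directional derivative. A dyad $\{j,l\}$ is often abbreviated to $e$.

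## 2 Probabilistic network regression with a reference set

In (1) and (2), the vectors $x_i\in\mathbb R^p$ and $z_i^*\in\mathbb R^r$ are nonrandom, and $p,r$ are fixed. The target is $\zeta=(\vartheta^\top,\tau)^\top$, where $\vartheta=(\beta^\top,\eta^\top,\gamma)^\top$ and $\tau=\sigma^{-2}$ is the error precision. Put

$$v_i=(x_i^\top,\ z_i^{*\top},\ (Wy)_i,\ y_i,\ 1)^\top .$$

For a symmetric matrix $U$ of the size of $v_i^{\otimes2}$, let the subscript $c$ denote the first $p+r+1$ coordinates, $y$ the next one, and $0$ the last. Define

$$q(U;\vartheta,\sigma^2)=\begin{pmatrix}U_{cy}-U_{cc}\vartheta\\ U_{yy}-2\vartheta^\top U_{cy}+\vartheta^\top U_{cc}\vartheta-\sigma^2U_{00}\end{pmatrix}.$$

Solving $q=0$ at $U=n^{-1}\sum_i\kappa_iv_i^{\otimes2}$ is weighted least squares. It is therefore enough to estimate this matrix for some positive weights $\kappa_i$, which need not be known.

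Fix a reference set $\mathcal R\subset\{1,\dots,n\}$ of size $m$, and call its complement $\mathcal P$ the periphery. We treat two cases: (A) $\mathcal R$ contains all nodes; (B) $\mathcal R$ is a set of $o(n)$ hubs. We normalize the positions by $\sum_{j\in\mathcal R}z_j^*=0$. In case (A) this is the normalization of ZYH. When $X$ has an intercept, the choice of origin changes no other regression parameter.

Case (B) rests on an identity. Let $\mathcal Q\subset\mathbb R^r$ be a cube, with coordinates $t_1(u),\dots,t_r(u)$ rescaled to $[0,1]$, and let $\langle\cdot\rangle$ denote the average over $u\in\mathcal Q$. Put $\phi=\prod_a6t_a(1-t_a)$ and $\Phi=(\phi,-\nabla\phi^\top)^\top$. Since $\phi$ vanishes on the boundary, integration by parts gives

$$\langle e^{z^\top u}\Phi(u)\rangle=M(z)\begin{pmatrix}1\\ z\end{pmatrix},\qquad M(z)=\langle e^{z^\top u}\phi(u)\rangle>0.\tag{3}$$

For a low-degree node $i$, the probability $p_{ij}$ is close to $e^{\alpha_i^*+\alpha_j^*+z_i^{*\top}z_j^*}$. A quadrature rule for (3) supported on the hub positions therefore turns the edges of $i$ into a statistic with mean proportional to $(1,z_i^{*\top})^\top$.

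### 2.1 Computing algorithm

Write $\nu=(\nu_j)_{j\in\mathcal R}$ with $\nu_j=(\alpha_j,z_j)$, and let $p_e(\nu)$ be the corresponding edge probabilities. The procedure uses a large constant $B$ and, in case (B), a small constant $h_0$. Their admissible ranges are given in Section 3. All random assignments are independent of the data. If a step is undefined, the procedure returns a fixed value; the proofs show that this has vanishing probability.

**Algorithm 1 (pilot estimate).**

1. Put each dyad within $\mathcal R$ independently into $\mathcal A_1$, $\mathcal A_2$ or $\mathcal A_3$, with probability $1/L$ each, and otherwise into $\mathcal M$.
2. Fix $j_0\in\mathcal R$. For $j\ne j_0$, consider the nodes $l$ with $\{j,l\},\{j_0,l\}\in\mathcal A_1$. Let $N_j^+$ and $N_j^-$ count those with $(a_{jl},a_{j_0l})=(1,0)$ and $(0,1)$, respectively. Set $\check\alpha_{j_0}=x$ and $\check\alpha_j=x+\log(N_j^+/N_j^-)$, where $x$ solves $\sum_{\mathcal A_1}\{\operatorname{expit}(\check\alpha_j+\check\alpha_l)-a_{jl}\}=0$.
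3. Put $\check w_{jl}=\operatorname{expit}'(\check\alpha_j+\check\alpha_l)$ and $\ell_{jl}(\theta)=\{\log(1+e^\theta)-a_{jl}\theta\}/\check w_{jl}$. Let $(\bar\alpha,\bar H)$ minimize $\sum_{\mathcal A_2}\ell_{jl}(\alpha_j+\alpha_l+H_{jl})$ subject to $H\succeq0$, $H\mathbf1=0$, $H_{jj}\le B$ and $|\alpha_j-\check\alpha_j|\le B$. Let $\bar Z\bar Z^\top$ be the truncation of $\bar H$ to its $r$ leading eigenvalues.
4. For each $j$, minimize $\sum_{l:\{j,l\}\in\mathcal A_3}\ell_{jl}(\alpha+\bar\alpha_l+z^\top\bar z_l)$ over $|\alpha-\check\alpha_j|\le B$ and $\|z\|^2\le B$. Center the resulting positions and call the output $\tilde\nu=(\tilde\alpha,\tilde Z)$.

Next we estimate a functional $f(\nu)$. Put $\tilde p_e=p_e(\tilde\nu)$, $\tilde w_e=\tilde p_e(1-\tilde p_e)$ and $S=\tilde Z^\top\tilde Z$. For a direction $\delta=(h,E)$, let

$$\dot\Theta[\delta]=h\mathbf1^\top+\mathbf1h^\top+E\tilde Z^\top+\tilde ZE^\top.$$

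For a symmetric $m\times m$ matrix $Y$, define $\Pi Y=(h,E)$ by

$$h=\frac{Y\mathbf1}m-\frac{\mathbf1^\top Y\mathbf1}{2m^2}\mathbf1,\qquad E=\Big\{\Big(I-\frac{\mathbf1\mathbf1^\top}m\Big)Y\tilde Z-\tilde ZN\Big\}S^{-1},\qquad NS+SN=\tilde Z^\top Y\tilde Z.\tag{4}$$

Let $u_e$ be $\Pi$ applied to the symmetric indicator matrix of the dyad $e$, and put

$$K(\delta)=\sum_{e\in\mathcal M}u_e\frac{p_e(\tilde\nu+\delta)-\tilde p_e}{\tilde w_e}-\Pi\dot\Theta[\delta].$$

Let $\Psi$ be the local inverse of $\delta\mapsto\delta+K(\delta)$ at zero. Division by $\tilde w_e$ keeps this map close to the identity however unequal the $w_e$ are. This is why $K_n$ plays no role below.

**Algorithm 2 (estimate of a functional).**

1. Split $\mathcal M$ into $\mathcal M_1,\dots,\mathcal M_L$, independently over dyads, with probabilities $\rho_1=1/2$ and $\rho_a=1/(2L-2)$ for $a\ge2$. The same split serves every $f$.
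2. Compute $\hat g_a=\rho_a^{-1}\sum_{e\in\mathcal M_a}u_e(a_e-\tilde p_e)/\tilde w_e$.
3. Let $T_k$ be $1/k!$ times the $k$th derivative of $g\mapsto f(\tilde\nu+\Psi(g))$ at zero. Return

$$\mathcal Uf=f(\tilde\nu)+\sum_{k=1}^LT_k[\hat g_1,\dots,\hat g_k],\qquad \mathsf v(f)=2\sum_{e\in\mathcal M}T_1[u_e]^{\otimes2}/\tilde w_e.\tag{5}$$

The operator $\mathcal U$ is linear and acts entrywise on vectors and matrices.

Case (B) also needs the quadrature rule. Tile $\mathbb R^r$ by cubes of side $h_0$ and divide each into $L^{3r}$ equal half-open cells. Choose a cube $\mathcal Q$ that maximizes the smallest number of pilot positions in one of its cells. If $\tilde z_j\in\mathcal Q$, let $\pi_j$ be $L^{-3r}$ divided by the number of pilot positions in its cell; otherwise let $\pi_j=0$. Let $\psi$ be the vector of tensor Legendre polynomials of degree at most $L$ in each variable, orthonormal for $\langle\cdot\rangle$. Put

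$$C_\Phi=\langle\psi\Phi^\top\rangle,\qquad \omega_j=\pi_je^{-\tilde\alpha_j},\qquad \bar\omega=\max_j\omega_j,\qquad \Gamma(\nu)=\sum_{j\in\mathcal R}\omega_je^{\alpha_j}\psi(z_j)\psi(\tilde z_j)^\top.$$

Give each dyad not contained in $\mathcal R$ an independent mark. The mark consists of a uniformly chosen endpoint and a uniform label in $\{1,\dots,5\}$. For $i\in\mathcal P$, let $a_{ij}^{(b)}=a_{ij}$ if the mark is $(i,b)$, and zero otherwise. For $b=1,2$ and an invertible matrix $\Gamma$, set

$$N_i=\bar\omega+\sum_{j\in\mathcal R}a_{ij}^{(5)}\omega_j\phi(\tilde z_j),\qquad k_i^{(b)}(\Gamma)=\frac{(\Gamma^{-1}C_\Phi)^\top}{N_i}\sum_{j\in\mathcal R}a_{ij}^{(b)}\omega_j\psi(\tilde z_j),\qquad \bar y_i^{(b)}=\frac{\sum_{j\ne i}a_{ij}^{(b+2)}y_j}{\sum_{j\ne i}a_{ij}^{(b+2)}},$$

with $0/0=0$. Let $I_i$ indicate that the denominators of $\bar y_i^{(1)}$ and $\bar y_i^{(2)}$ are both positive. Let $\mathsf H_i(\upsilon)$ be the linear map $(g,h)\mapsto(gx_i,h,g\upsilon,gy_i,g)$ on $\mathbb R\times\mathbb R^r$. For $\upsilon=(Wy)_i$, it sends $(1,z_i^*)$ to $v_i$. Finally, put

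$$U_i(\Gamma)=I_i\operatorname{sym}\Big[\mathsf H_i(\bar y_i^{(1)})k_i^{(1)}(\Gamma)\,\{\mathsf H_i(\bar y_i^{(2)})k_i^{(2)}(\Gamma)\}^\top\Big],\qquad \Sigma(\Gamma)=\frac1n\sum_{i\in\mathcal P}U_i(\Gamma).$$

**Algorithm 3 (response parameters).**

1. In case (A), let $v_i(\nu)$ be $v_i$ with the positions and $W$ evaluated at $\nu$, and set $\hat\Sigma=\mathcal U\{n^{-1}\sum_iv_i(\cdot)^{\otimes2}\}$. In case (B), set $\hat\Gamma=\mathcal U\{\Gamma(\cdot)\}$ and $\hat\Sigma=\Sigma(\hat\Gamma)$.
2. Solve $q(\hat\Sigma;\hat\vartheta,\hat\sigma^2)=0$. Put $\hat\tau=\hat\sigma^{-2}$ and $\hat q=q(\cdot;\hat\vartheta,\hat\sigma^2)$.
3. In case (A), set $\hat\Omega=n^{-1}\sum_i\hat q\{v_i(\tilde\nu)^{\otimes2}\}^{\otimes2}$. In case (B), put $\hat F(\nu)=\hat q\{D\Sigma(\hat\Gamma)[\Gamma(\nu)]\}$ and set
$$\hat\Omega=n^{-1}\sum_{i\in\mathcal P}\hat q\{U_i(\hat\Gamma)\}^{\otimes2}+n\,\mathsf v(\hat F).$$
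4. Return $\hat\zeta$ and $\hat V_n=\hat J^{-1}\hat\Omega\hat J^{-1}$, where $\hat J=\operatorname{diag}(\hat\Sigma_{cc},-\hat\sigma^4\hat\Sigma_{00})$.

The minimizations in Algorithm 1 are convex. For the functionals used here, (5) takes polynomially many arithmetic operations. Indeed, $k!\,T_k[\hat g_1,\dots,\hat g_k]$ is the coefficient of $t_1\cdots t_k$ in $f(\tilde\nu+\Psi(g))$ at $g=\sum_at_a\hat g_a$, computed with the rules $t_a^2=0$. This algebra has dimension $2^L\le2n$. In it, $\Psi(g)$ is reached from zero by $L$ rounds of $\delta\leftarrow\delta+\{I+DK(0)\}^{-1}\{g-\delta-K(\delta)\}$.

## 3 Theory

Positions are identified only up to an orthogonal transformation, so we align them as ZYH do. Let the orthogonal matrix $O$ minimize $\|Z_{\mathcal R}^*O-\tilde Z\|_F$, and put $\nu^\circ=(\alpha^*_{\mathcal R},Z^*_{\mathcal R}O)$. In the statements below, $\hat\eta$ means $O$ times the raw estimate, and $\hat V_n$ is transformed accordingly. Inference for $\beta$, $\gamma$ and $\tau$ does not depend on $O$.

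### 3.1 Network recovery

We measure the information within the reference set by

$$s=m\exp\Big(-2\max_{j\in\mathcal R}|\alpha_j^*|\Big).$$

**Assumption 1.** For fixed $R_Z,c_Z>0$, we have $\max_i\|z_i^*\|\le R_Z$ and $\sum_{j\in\mathcal R}z_j^{*\otimes2}\succeq c_ZmI$. Moreover, $s\ge L^{20}$, and $B\ge5R_Z^2+4$ is fixed.

In case (A), $s$ is at least the $s_n$ of ZYH, because their logit envelope contains every $2\alpha_j^*$. Assumption 1 allows the ratio of the largest to the smallest $w_{ij}$ to be of order $n/L^{20}$.

Let $\mathcal D$ be the set of complex $\nu$ with $|\nu-\tilde\nu|_\infty<3L^{-3}$. Call $f$ *admissible* if it is holomorphic on $\mathcal D$, is real at real arguments, and satisfies $\|\nabla_jf\|\le b_j$ on $\mathcal D$ for some numbers $b_j$. With $\bar b=m^{-1}\sum_jb_j$, put

$$\mathcal V(f)=\frac1{m^2}\sum_{j\ne l}\frac{(b_j+\bar b)^2}{w_{jl}}\le\frac Cs\sum_jb_j^2 .$$

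**Theorem 1.** *Suppose Assumption 1 holds.*

*(i) With probability tending to one, $|\tilde\nu-\nu^\circ|_\infty\le L^{-4}$ and each node lies in at most $4m/L$ dyads of $\mathcal A_1\cup\mathcal A_2\cup\mathcal A_3$.*

*(ii) Condition on an outcome of Algorithm 1 with these properties, and on $y$. For large $n$, there is an event $\mathcal E$ of probability at least $1-1/n$ such that every admissible $f$ that is fixed under this conditioning satisfies*

$$\mathcal Uf=f(\nu^\circ)+\mathcal Lf+R_f,\qquad \mathcal Lf=2\sum_{e\in\mathcal M_1}T_1[u_e]\frac{a_e-p_e}{\tilde w_e},$$

$$\mathbb E(\mathcal Lf)^2=\{1+O(L^{-4})\}\mathsf v(f),\qquad \mathbb E(1_{\mathcal E}R_f^2)\le C\mathcal V(f)/L.$$

*In addition, $\mathsf v(f)\le C\mathcal V(f)$ holds deterministically for every admissible $f$.*

An average over the reference set has $b_j=O(1/m)$. By Theorem 1, it is estimated with error $O_p\{(ms)^{-1/2}\}$, with no additional term of order $1/s$.

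### 3.2 Response inference

Put $\mu=\mathbb Ey$, $c_i=(x_i^\top,z_i^{*\top},(W\mu)_i)^\top$ and $\xi_i=(c_i^\top\epsilon_i,\ \epsilon_i^2-\sigma^{*2})^\top$. Define

$$G_n=\frac1n\sum_ic_i^{\otimes2},\qquad \Omega_n=\frac1n\sum_i\operatorname{Var}\xi_i,\qquad J_n=\operatorname{diag}(G_n,-\sigma^{*4}),\qquad V_n=J_n^{-1}\Omega_nJ_n^{-1}.$$

By Lemma A10 of ZYH, under their assumptions $V_n$ differs by $o(1)$ from the covariance in their Theorem 2. We call $V_n$ the oracle covariance.

**Assumption 2.** The $x_i$ are uniformly bounded, $\lambda_{\min}(G_n)$ is bounded away from zero, and $\zeta^*$ stays in a compact subset of $\mathbb R^{p+r}\times(-1,1)\times(0,\infty)$. The errors are i.i.d., centered, uniformly sub-Gaussian and independent of the network.

**Assumption 3.** $\lambda_{\min}(\Omega_n)$ is bounded away from zero.

By the same lemma, these conditions follow from Assumptions 1–4 of ZYH and their nondegeneracy condition (19). Under Assumption 2, Assumption 3 is automatic for Gaussian errors.

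**Theorem 2.** *In case (A), Assumptions 1 and 2 imply $\hat\zeta-\zeta^*=O_p(n^{-1/2})$ and $\hat V_n-V_n=o_p(1)$. If Assumption 3 also holds, then*

$$\hat V_n^{-1/2}\sqrt n(\hat\zeta-\zeta^*)\to_dN(0,I_{p+r+2}).\tag{6}$$

The growth assumption of ZYH forces $s_n$ to exceed a positive power of $n$. Theorem 2 therefore covers every parameter sequence in their Theorem 2. For the new estimator, both the term $K_n^2/s_n$ and the condition $\sqrt nK_n^2/s_n\to0$ disappear.

We now let all but $o(n)$ nodes have low degree. Put $t=m\min_{i\in\mathcal P,\,j\in\mathcal R}p_{ij}$. This is a lower bound on the expected number of hubs adjacent to a peripheral node.

**Assumption 4.** We have $m=o(n)$, and the following hold for fixed $c_0\in(0,1]$ and $\varepsilon_0\in(0,1/2]$.

(a) There is a ball of radius $c_0$ in $\mathbb R^r$ such that every ball inside it of radius $\varsigma\ge L^{-4}$ contains at least $c_0m\varsigma^r$ of the $z_j^*$, $j\in\mathcal R$. The constant $h_0\le c_0/\sqrt r$ is fixed.

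(b) $t\ge c_0$ and $ms\ge c_0n$.

(c) $d_i\max_jp_{ij}\le n^{-1/2-\varepsilon_0}$ for every $i\in\mathcal P$.

Part (a) says that the hub positions fill some ball. It asks for no smoothness of their distribution and says nothing about the peripheral positions. Part (b) asks for a constant expected number of ties from each node to the hubs, and for information of order $n$ among the hubs. Part (c) says that the periphery is sparse.

**Theorem 3.** *In case (B), Assumptions 1, 2 and 4 imply $\hat\zeta-\zeta^*=O_p(n^{-1/2})$ and $\hat V_n=O_p(1)$. If Assumption 3 also holds, then (6) holds. If in addition $t\to\infty$ and $ms/n\to\infty$, at any rates, then $\hat V_n-V_n=o_p(1)$.*

No logarithmic factor appears in the conditions on $t$ and $ms/n$. When these quantities are bounded, the limiting covariance has three parts, due to the response errors, the peripheral edges and the edges among hubs. The estimator $\hat V_n$ accounts for all three.

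For the converse, a *perturbation* is a parameter sequence in which $\vartheta^*$ and the peripheral positions move by $o(1)$, uniformly, and everything else is unchanged. Perturbations preserve the assumptions above up to the values of the constants. Put $\bar d=n^{-1}\sum_{i\in\mathcal P}d_i$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold with Gaussian errors, $m=o(n)$, $\|W\|_F^2=o(n)$, $\gamma^*=0$, and $\|\eta^*\|$ bounded away from zero.*

*(i) If $\bar d\to0$, there is a perturbation such that no estimator of $\gamma$ is root-$n$ consistent under both the original and the perturbed sequence.*

*(ii) If $\bar d=O(1)$, there is a perturbation such that no estimator satisfies $\sqrt n(\hat\gamma-\gamma)/(V_n)_{\gamma\gamma}^{1/2}\to_dN(0,1)$ under both sequences.*

## 4 A two-tier network

Let $n^{2/3}\le m\le n/L^{22}$ and $1/L\le d\le L$. Suppose that, uniformly over nodes,

$$\alpha_j^*=\tfrac12\log(nd/m^2)+O(1)\quad(j\in\mathcal R),\qquad \alpha_i^*=\tfrac12\log(d/n)+O(1)\quad(i\in\mathcal P).$$

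Keep the conditions on positions and tuning constants in Assumptions 1 and 4(a), together with Assumptions 2 and 3.

The average expected degree is then of order $d$, and

$$t\asymp\bar d\asymp ms/n\asymp d,\qquad s\asymp nd/m\ge L^{21},\qquad \|W\|_{\max}=O(1/m).$$

Assumption 4(c) holds with $\varepsilon_0=1/8$. By Chernoff's inequality, $\mathcal R$ is, with probability tending to one, exactly the set of nodes whose observed degree exceeds $L^2$. Hence $\mathcal R$ need not be known. Theorems 3 and 4 give the following conclusions for the peer effect, where impossibility is meant in the sense of Theorem 4.

| Average degree | Root-$n$ inference | Oracle variance |
|---|---|---|
| $d\to0$ | impossible | impossible |
| $d\asymp1$ | attained | impossible |
| $d\to\infty$ | attained | attained |

The design condition can hold in this family. Take $r=1$, $X=\mathbf1$, $\gamma^*=0$ and a fixed $\eta^*\ne0$. Within each tier, let the node effects be constant and the positions equally spaced on $[-1,1]$. Then $(W\mu)_i=\beta^*+\eta^*(\coth z_i^*-1/z_i^*)+o(1)$. This is not affine in $z_i^*$, so $G_n$ has a positive definite limit.

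## 5 Summary

Root-$n$ inference in model (2) needs neither degrees above $\sqrt n$ nor a separate bound on the heterogeneity ratio. When hub positions fill a ball, a bounded number of ties per node suffices, and diverging degree recovers the oracle covariance in the two-tier family.

The results are asymptotic and concern new randomized estimators rather than the plug-in estimator of ZYH. The exponent 20 has not been optimized, and we make no claim about finite-sample performance. Theorem 3 does not cover bounded-degree networks without hubs.

---

# Supplementary Materials

Section I fixes conventions. Section II proves Theorems 1–4 from five lemmas, which are stated and proved in Section III.

## Section I. Notation

The constants $c,C>0$ depend only on the fixed quantities in the assumptions and may change from line to line. The sample size $n$ is large, and $\varrho=L^{-3}$.

Since the positions are bounded, $w_{jl}\asymp e^{-|\alpha_j^*+\alpha_l^*|}$. Hence $w_{jl}\ge cs/m$ within $\mathcal R$. Also $m\ge s\ge L^{20}$. For real $u$ and complex $|h|\le1/2$,

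$$\frac{\operatorname{expit}(u+h)}{\operatorname{expit}(u)}=1+O(|h|),\qquad\frac{\operatorname{expit}'(u+h)}{\operatorname{expit}'(u)}=1+O(|h|),\tag{A1}$$

uniformly in $u$. Indeed, the first ratio equals $[1+\{1-\operatorname{expit}(u)\}(e^{-h}-1)]^{-1}$, and $\operatorname{expit}'(u)=\operatorname{expit}(u)\operatorname{expit}(-u)$.

We use two published inequalities.

- *Bernstein's inequality* (Tropp, 2012). Let $X_k$ be independent centered symmetric matrices of dimension at most $n$, with $\|X_k\|\le R$ and $\|\sum_k\mathbb EX_k^2\|\le v$. Then $\|\sum_kX_k\|\le C(\sqrt{vL}+RL)$ with probability at least $1-n^{-4}$. Vectors of fixed dimension are handled coordinatewise.
- *Lemma 5.4 of Tu et al. (2016).* For $m\times r$ matrices $A,A'$, the minimum of $\|A'-AO\|_F^2$ over orthogonal $O$ is at most $\|A'A'^\top-AA^\top\|_F^2/\{2(\sqrt2-1)\sigma_r(A)^2\}$.

In the proofs of Theorems 1(ii), 2 and 3, and in Lemmas A2–A5, we condition on $\mathcal A_1,\mathcal A_2,\mathcal A_3$ and their edges. We do so along an arbitrary sequence of outcomes satisfying Theorem 1(i). Then $O$ is fixed. Since the assumptions are invariant under orthogonal transformations, we rename $(Z^*O,O^\top\eta^*)$ as $(Z^*,\eta^*)$ and write $\nu^*=\nu^\circ$. As the sequence of outcomes is arbitrary, the conditional limits imply the stated unconditional limits for the aligned estimator.

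Write $q^*=q(\cdot;\vartheta^*,\sigma^{*2})$, which is linear in its argument, and $Q=W(I-\gamma^*W)^{-1}$. The absolute row sums of $(I-\gamma^*W)^{-1}$ are bounded. Hence $\mu$ has bounded entries, the $y_i$ are uniformly sub-Gaussian, and $\|y\|_\infty\le L$ with probability tending to one. We work on this last event when conditioning on $y$.

## Section II. Proofs of the main theorems

**Proof of Theorem 1.** Part (i) is Lemma A1. For part (ii), put $\|v\|_b=\sum_j(b_j+\bar b)\|v_j\|$. By Lemma A2(b), the function $\mathsf f(g)=f(\tilde\nu+\Psi(g))$ is holomorphic on $|g|_\infty<\varrho$, and $|D\mathsf f(g)[v]|\le C\|v\|_b$ there.

Apply Cauchy's estimate to $(t_2,\dots,t_k)\mapsto D\mathsf f(\sum_{a\ge2}t_av_a)[v_1]$ on the polydisc $|t_a|<\varrho/\{(k-1)|v_a|_\infty\}$. Since $(k-1)^{k-1}/k!\le3^{k-1}$,

$$|T_k[v_1,\dots,v_k]|\le C\|v_1\|_b\prod_{a=2}^k\frac{3|v_a|_\infty}{\varrho}.\tag{A2}$$

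By symmetry, any argument may take the first place. By Lemma A2(a) and the definitions,

$$\|u_{\{j,l\}}\|_b\le C\frac{b_j+b_l+\bar b}m,\qquad \sum_e\frac{\|u_e\|_b^2}{w_e}\le C\mathcal V(f),\qquad \|v\|_b\le2m\bar b|v|_\infty,\qquad \bar b^2\le\mathcal V(f).\tag{A3}$$

As $\tilde w_e/w_e=1+O(L^{-4})$ by (A1), the assertions about $\mathbb E(\mathcal Lf)^2$ and $\mathsf v(f)$ follow.

Let $\Delta_e=(p_e-\tilde p_e)/\tilde w_e$, so that $|\Delta_e|\le CL^{-4}$. Put

$$g^*=\sum_{e\in\mathcal M}u_e\Delta_e,\qquad g_a=\rho_a^{-1}\sum_{e\in\mathcal M_a}u_e\Delta_e.$$

Both $\hat g_a-g^*$ and $g_a-g^*$ are sums of independent centered terms indexed by dyads. We bound one node block of each, using Lemma A2(a). In the first sum, the terms and the total variance are both at most $CL/s$. In the second, the terms are at most $CL^{-3}/m$ and the total variance is at most $CL^{-7}/m$. By Bernstein's inequality and a union bound, the event

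$$\mathcal E=\big\{|\hat g_a-g^*|_\infty\le L^{-4}\text{ and }|g_a-g^*|_\infty\le CL^{-3}m^{-1/2}\text{ for all }a\big\}$$

has probability at least $1-1/n$. On $\mathcal E$, Lemma A2(c) shows that $g^*$, $g_a$ and $\hat g_a$ all have maximum norm at most $3L^{-4}$. Each therefore contributes a factor of at most $9/L$ in (A2).

By Lemma A2(c), $f(\nu^*)=f(\tilde\nu)+\sum_{k\ge1}T_k[g^*,\dots,g^*]$. The terms with $k>L$ total at most $Cm\bar b(9/L)^L\le C\bar b/n$. For $k\le L$, telescoping gives

$$T_k[\hat g_1,\dots,\hat g_k]-T_k[g^*,\dots,g^*]=\sum_{a\le k}X_{ka}+\sum_{a\le k}X'_{ka}+\sum_{a'<a\le k}X''_{kaa'},$$

where

$$\begin{aligned}X_{ka}&=T_k[\hat g_1,\dots,\hat g_{a-1},\hat g_a-g_a,g_{a+1},\dots,g_k],\\ X'_{ka}&=T_k[g_a-g^*,g^*,\dots,g^*],\\ X''_{kaa'}&=T_k[g_1,\dots,g_{a'-1},g_{a'}-g^*,g_a-g^*,g^*,\dots,g^*].\end{aligned}$$

Condition on the split of $\mathcal M$ and on the edges in $\mathcal M_1,\dots,\mathcal M_{a-1}$. Then $X_{ka}$ is a centered sum of independent terms over $\mathcal M_a$. The event that its other arguments have norm at most $3L^{-4}$ contains $\mathcal E$ and is determined by the conditioning. On that event, the conditional variance is at most

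$$C(9/L)^{2k-2}\rho_a^{-2}\sum_{e\in\mathcal M_a}\|u_e\|_b^2/w_e.$$

Averaging over the split and using (A3),

$$\mathbb E(1_{\mathcal E}X_{ka}^2)\le C(9/L)^{2k-2}\mathcal V(f)/\rho_a.$$

The variable $X'_{ka}$ is a centered sum over the independent assignments. Its second moment obeys the same bound with an extra factor $L^{-8}$, which comes from $\Delta_e^2$. Finally, on $\mathcal E$, (A2) and (A3) give

$$|X''_{kaa'}|\le Cm\bar b\,(L^{-3}m^{-1/2})^2\varrho^{-1}(9/L)^{k-2}=C\bar bL^{-3}(9/L)^{k-2}.$$

Now $X_{11}=\mathcal Lf$. Since $1/\rho_a\le2L$, the $L^2$ norms on $\mathcal E$ of all other terms sum to at most $C\{\mathcal V(f)/L\}^{1/2}$. ∎

**Proof of Theorem 2.** On $\mathcal D$, (A1) gives $p_{ij}(\nu)=p_{ij}\{1+O(\varrho)\}$, and hence $d_i(\nu)=d_i\{1+O(\varrho)\}$. Thus $\{W(\nu)y\}_i$ is holomorphic and bounded by $CL$. Its gradient has norm at most $CL$ in block $i$, and at most $CLw_{ij}/d_i$ in block $j\ne i$.

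Each entry $f$ of $n^{-1}\sum_iv_i(\nu)^{\otimes2}$ is therefore admissible with $b_j=CL^2(1+\chi_j)/n$, where $\chi_j=\sum_{i\ne j}w_{ij}/d_i$. By Lemma A3,

$$\mathcal V(f)\le\frac{CL^4}{n^4}\sum_j(1+\chi_j)^2\sum_{l\ne j}\frac1{w_{jl}}\le\frac{CL^4}{ns}.$$

Theorem 1 now gives $\hat\Sigma=n^{-1}\sum_iv_i^{\otimes2}+o_p(n^{-1/2})$. Lemma A3 also verifies the hypotheses of Lemma A5 with all $\kappa_i=1$. Hence

$$\sqrt n(\hat\zeta-\zeta^*)=J_n^{-1}n^{-1/2}\sum_i\xi_i+o_p(1),\qquad \hat J-J_n=o_p(1).$$

The $\xi_i$ are independent and centered, with bounded moments of every order. This proves the rate.

Next, $\max_i\|v_i(\tilde\nu)-v_i\|\le CL^{-3}$. Together with the rate and Lemma A5(a), this gives $n^{-1}\sum_i\|\hat q\{v_i(\tilde\nu)^{\otimes2}\}-\xi_i\|^2=o_p(1)$. By the law of large numbers, $\hat\Omega-\Omega_n=o_p(1)$, and so $\hat V_n-V_n=o_p(1)$. Under Assumption 3, Lyapunov's theorem and Slutsky's theorem give (6). ∎

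**Proof of Theorem 3.** Throughout, $i$ ranges over $\mathcal P$. Put

$$\varepsilon_n=n^{-1/2-\varepsilon_0},\qquad \lambda_{ij}=-\log(1-p_{ij}),\qquad \Lambda_{ij}=\lambda_{ij}\Big/\sum_l\lambda_{il},\qquad \Gamma^*=\Gamma(\nu^*).$$

Since $d_i\ge t\ge c_0$, Assumption 4(c) gives $p_{ij}\le C\varepsilon_n$. Hence $p_{ij}$, $\lambda_{ij}$ and $e^{\theta_{ij}}$ agree up to factors $1+O(\varepsilon_n)$, and so do $W_{ij}$ and $\Lambda_{ij}$. Hubs have $d_j\ge cs$. It follows that $\|W\|_{\max}\to0$ and $(W^2)_{ii}\le\max_jW_{ji}\le C\varepsilon_n$. Thus Lemma A5 applies with $\mathcal I=\mathcal P$.

*Step 1: the normalizer.* Let $\bar N_i=e^{\alpha_i^*}M(z_i^*)/10$. By Lemma A4(a),

$$\lambda_{ij}\omega_j\le C\bar N_i\pi_j,\qquad \bar N_i\ge ct\bar\omega.\tag{A4}$$

With $f_i$ as in Lemma A4(d),

$$\frac1{10}\sum_{j\in\mathcal R}\lambda_{ij}\omega_j\psi(\tilde z_j)=\bar N_i\{\Gamma^{*\top}f_i+O(L^C\varepsilon_n)\}.\tag{A5}$$

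Multiply by $C_\Phi^\top$, and use $C_\Phi^\top\psi=\Phi$ together with Lemma A4(b) and (d). This gives

$$\frac1{10}\sum_{j\in\mathcal R}\lambda_{ij}\omega_j\Phi(\tilde z_j)=\bar N_i\{(1,z_i^{*\top})^\top+O(1/L)\}.\tag{A6}$$

The next bounds hold whether the $a_{ij}^{(b)}$, for fixed $i$ and $b$, are independent Bernoulli$(p_{ij}/10)$ or independent Poisson$(\lambda_{ij}/10)$ variables. The sum $N_i-\bar\omega$ has nonnegative jumps of size at most $C\bar\omega$, and its mean is $\bar N_i\{1+o(1)\}$. Chernoff's inequality gives $\Pr(N_i<\bar N_i/2)\le\exp(-c\bar N_i/\bar\omega)$. As $N_i\ge\bar\omega$, every moment of $\bar N_i/N_i$ is bounded. By (A4), so is every moment of $\sum_ja_{ij}^{(b)}\omega_j/\bar N_i$.

*Step 2: Poisson counts.* For each dyad not contained in $\mathcal R$, write $a_{ij}=\min(P_{ij},1)$ with independent $P_{ij}\sim\text{Poisson}(\lambda_{ij})$. Give the first Poisson point the mark of the dyad, and give any further points independent marks. The numbers of points with the different marks are independent Poisson$(\lambda_{ij}/10)$ variables.

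For a given $i$, these counts differ from the observed $a_{ij}^{(b)}$ with probability at most $\sum_j\lambda_{ij}^2\le C\varepsilon_n$. Hence only $O_p(n^{1/2-\varepsilon_0})$ nodes are affected.

Each entry of $U_i(\Gamma)$ is a quadratic form in $\Gamma^{-1}C_\Phi$ with at most $L^C$ coefficients. By Step 1 and Lemma A4(b), these coefficients are bounded by $L^C$ times variables with bounded moments of every order. Their maximum over $i$ is therefore $O_p(n^{\varepsilon_0/4})$ in both versions.

Uniformly over $\|\Gamma-I\|\le1/2$, passing to the Poisson counts thus changes $\Sigma(\Gamma)$ and $D\Sigma(\Gamma)$ by $o_p(n^{-1/2})$. It changes the average product of any two entries of $U_i(\Gamma)$ by $o_p(1)$. These errors are negligible in every step below, so from now on we use the Poisson counts.

Let $\mathbb E'$ denote expectation given $y$ and all data and assignments within $\mathcal R$. Under $\mathbb E'$, the matrix $\hat\Gamma$ is fixed, and counts with different nodes or labels are independent. By Lemma A4(b) and (c), we may assume $\|\hat\Gamma-I\|\le C/L$.

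*Step 3: conditional moments.* Put

$$\kappa_i=\Pr(I_i=1)\,\mathbb E(\bar N_i/N_i)^2,\qquad \Pr(I_i=1)=\Big\{1-\exp\Big(-\sum_j\lambda_{ij}/10\Big)\Big\}^2.$$

These numbers are nonrandom given the pilot. By Step 1 and Jensen's inequality, $c\le\kappa_i\le C$.

Given a positive denominator, $\bar y_i^{(b)}$ is an average of independent draws that equal $y_j$ with probability $\Lambda_{ij}$. Its mean is $(\Lambda y)_i=(Wy)_i+O(L\varepsilon_n)$. Write $\mathsf H_i=\mathsf H_i((Wy)_i)$. Independence of the five labels and (A5) give

$$\mathbb E'U_i(\Gamma)=\kappa_i\big\{\mathsf H_i(\Gamma^*\Gamma^{-1}C_\Phi)^\top f_i\big\}^{\otimes2}+O(L^C\varepsilon_n).\tag{A7}$$

The remainder is a quadratic form in $\Gamma^{-1}C_\Phi$ with coefficients of the stated order. Let $\bar\Sigma(\Gamma)$ be $n^{-1}$ times the sum of the main terms in (A7). Its first two derivatives are $O(L^C)$ on $\|\Gamma-I\|\le1/2$. By Lemma A4(d),

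$$\bar\Sigma(\Gamma^*)=n^{-1}\sum_i\kappa_iv_i^{\otimes2}+O(L^Cn^{-2}).\tag{A8}$$

By (A7) and Chebyshev's inequality, the coefficients of $\Sigma-\bar\Sigma$ are $O_p(L^Cn^{-1/2})$. With Lemma A4(c), this yields

$$\hat\Sigma-\bar\Sigma(\Gamma^*)=O_p(L^Cn^{-1/2}),\qquad D\Sigma(\hat\Gamma)-D\bar\Sigma(\Gamma^*)=O_p(L^Cn^{-1/2}).\tag{A9}$$

We also need bounds free of logarithms. For a matrix $A$, the Poisson variance formula, (A4) and Lemma A4(b) give

$$\mathbb E'\Big\|\sum_ja_{ij}^{(b)}\omega_jA^\top\psi(\tilde z_j)\Big\|^2\le C(\bar N_i^2+\bar N_i\bar\omega)\sum_j\pi_j\|A^\top\psi(\tilde z_j)\|^2\le C\bar N_i^2\|A\|_F^2.$$

Let $Y_i=1+y_i^8+\sum_j\Lambda_{ij}y_j^8$, so that $n^{-1}\sum_iY_i=O_p(1)$. Apply the last display with $A=C_\Phi$ and with $A=(\hat\Gamma^{-1}-I)C_\Phi$, and use independence of the labels. This gives the first bound below. The second follows from Step 1, because $\Phi$ is bounded on $\mathcal Q$:

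$$\mathbb E'\|U_i(\hat\Gamma)-U_i(I)\|^2\le CL^{-2}Y_i,\qquad \mathbb E'\|U_i(I)\|^4\le CY_i.\tag{A10}$$

*Step 4: the effect of estimating $\Gamma^*$.* Define $F(\nu)=q^*\{D\bar\Sigma(\Gamma^*)[\Gamma(\nu)]\}$. Taylor's theorem, Lemma A4(c) and the linearity of $\mathcal U$ give

$$q^*\{\bar\Sigma(\hat\Gamma)-\bar\Sigma(\Gamma^*)\}=\mathcal UF-F(\nu^*)+O_p(L^C/n).\tag{A11}$$

Let $B_i$ be the matrix of the linear map $k\mapsto-2\kappa_iq^*[\operatorname{sym}\{\mathsf H_iC_\Phi^\top f_i(\mathsf H_ik)^\top\}]$. Differentiating the main term of (A7) shows that

$$F(\nu)=\sum_j\pi_je^{\alpha_j-\tilde\alpha_j}\,\mathsf B(z_j)\,\Phi_j^*,\qquad \mathsf B(u)=\frac1n\sum_i\{f_i^\top\psi(u)\}B_i,\qquad \Phi_j^*=(\Gamma^{*-1}C_\Phi)^\top\psi(\tilde z_j).$$

Let $[\mathsf B]$ be the supremum of the norms of $\mathsf B$ and its gradient over a fixed complex ball that contains all positions occurring in $\mathcal D$. The entries of $F$ are admissible with $b_j=C[\mathsf B]\pi_j\|\Phi_j^*\|$. Since $\pi_j\le C/m$ and $\sum_j\pi_j\|\Phi_j^*\|^2\le C$,

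$$\mathcal V(F)\le C[\mathsf B]^2/(ms).\tag{A12}$$

The entries of $B_i$ are quadratic polynomials in $y_i$ and $(Wy)_i$ with bounded nonrandom coefficients. By Lemma A5(b), $\mathsf B-\mathbb E\mathsf B$ and its gradient tend to zero in probability at each point. Their derivatives are uniformly $O_p(1)$ by Lemma A4(d). Hence $[\mathsf B-\mathbb E\mathsf B]=o_p(1)$, and also $[\mathbb E\mathsf B]\le C$.

Let $F_0$ be $F$ with $\mathbb E\mathsf B$ in place of $\mathsf B$. Since $ms\ge c_0n$, the argument for (A12) gives

$$n\mathcal V(F_0)\le Cn/(ms)\le C,\qquad n\mathcal V(F-F_0)=o_p(1).\tag{A13}$$

Apply Theorem 1 to $F_0$ and to $F-F_0$, conditionally on $y$. This gives

$$\sqrt n\{\mathcal UF-F(\nu^*)\}=\sqrt n\,\mathcal LF_0+o_p(1).\tag{A14}$$

*Step 5: the limit law.* Decompose

$$\hat\Sigma=\bar\Sigma(\Gamma^*)+\{\hat\Sigma-\mathbb E'\hat\Sigma\}+\{\bar\Sigma(\hat\Gamma)-\bar\Sigma(\Gamma^*)\}+\{\mathbb E'\hat\Sigma-\bar\Sigma(\hat\Gamma)\}.$$

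Apply (A8) and Lemma A5(a) to the first term, (A10) to the second, (A11) and (A14) to the third, and (A7) to the fourth. The result is $\sqrt n\,q^*(\hat\Sigma)=S_1+S_2+S_3+o_p(1)$, where

$$S_1=\frac1{\sqrt n}\sum_i\kappa_i\xi_i,\qquad S_2=\frac1{\sqrt n}\sum_iq^*\{U_i(I)-\mathbb E'U_i(I)\},\qquad S_3=\sqrt n\,\mathcal LF_0.$$

Let $\Omega^{(a)}=\operatorname{Var}S_a$. These matrices are bounded, by (A10) and (A13). Together with (A8), (A9) and Lemma A5(c), this proves $\hat\zeta-\zeta^*=O_p(n^{-1/2})$.

For the limit law, pass to a subsequence on which the three matrices converge.

- $S_1$ is a function of $y$ and is asymptotically normal by Lyapunov's theorem.
- Given $y$, the terms of $S_2$ are independent and satisfy Lyapunov's condition in probability, by (A10). The conditional covariance of $q^*\{U_i(I)\}$ is a polynomial in $y_i$, $(\Lambda y)_i$ and $\sum_j\Lambda_{ij}y_j^2$ with bounded nonrandom coefficients, because $U_i(I)$ is affine in each $\bar y_i^{(b)}$. By Lemma A5(b), $\operatorname{Var}(S_2\mid y)=\Omega^{(2)}+o_p(1)$.
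- $S_3$ depends only on the dyads in $\mathcal M$, so it is independent of $(S_1,S_2)$. For $F_0$ we have $b_j\le L^C/m$. By (A2) and (A3), the independent terms of $S_3$ are bounded by $\sqrt nL^C/(ms)\to0$, so Lindeberg's condition holds.

Conditioning on $y$ in the characteristic function now shows that $S_1+S_2+S_3$ is asymptotically normal with covariance $\Omega=\Omega^{(1)}+\Omega^{(2)}+\Omega^{(3)}$. Under Assumption 3, $\Omega\succeq\Omega^{(1)}\succeq cI$, because $\kappa_i\ge c$ and $m=o(n)$.

*Step 6: the covariance estimate.* By (A10), the consistency of $\hat\zeta$ and Chebyshev's inequality,

$$\frac1n\sum_i\hat q\{U_i(\hat\Gamma)\}^{\otimes2}=\operatorname{Var}(S_2\mid y)+\frac1n\sum_i\big[q^*\{\mathbb E'U_i(I)\}\big]^{\otimes2}+o_p(1).$$

By (A7) and Lemma A4, $\|\mathbb E'U_i(I)-\kappa_iv_i^{\otimes2}\|\le C\|v_i\|^2/L$. By Lemma A5(a) and the law of large numbers, the right side of the display is therefore $\Omega^{(2)}+\Omega^{(1)}+o_p(1)$.

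By (A9), the rate of $\hat\zeta$ and Lemma A4(b), the entries of $\hat F-F$ are admissible with $b_j=O_p(L^Cn^{-1/2}/m)$, uniformly in $j$. The map $f\mapsto\{\operatorname{tr}\mathsf v(f)\}^{1/2}$ is a seminorm. The deterministic bound in Theorem 1 and (A13) therefore give

$$n\mathsf v(\hat F)=n\mathsf v(F_0)+o_p(1)=\Omega^{(3)}+o_p(1).$$

Thus $\hat\Omega-\Omega=o_p(1)$. Lemma A5(c) now yields $\hat V_n=O_p(1)$ and, under Assumption 3, the limit (6).

Finally, let $t\to\infty$ and $ms/n\to\infty$. Then $\Omega^{(3)}\to0$ by (A13). By (A4), (A6) and the moment bounds of Step 1, the quantities $\bar N_i/N_i-1$ and $k_i^{(b)}(I)-(1,z_i^{*\top})^\top$ tend to zero in every moment, uniformly in $i$. The denominators of the $\bar y_i^{(b)}$ tend to infinity in probability, also uniformly. Hence $\max_i|\kappa_i-1|\to0$ and $\Omega^{(2)}\to0$. It follows that $\Omega-\Omega_n\to0$ and $\hat J-J_n=o_p(1)$, which gives $\hat V_n-V_n=o_p(1)$. ∎

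**Proof of Theorem 4.** Let $b$ be the column of $G_n^{-1}$ that corresponds to $\gamma$. Then $b^\top G_nb=b_\gamma\asymp1$ and $(V_n)_{\gamma\gamma}=\sigma^{*2}b_\gamma$. For $h\to0$ and $\lambda\in[0,1]$, define the perturbation

$$\vartheta'=\vartheta^*+hb,\qquad z_i'=z_i^*-h\lambda(c_i^\top b)\,\eta^*/\|\eta^*\|^2\quad(i\in\mathcal P).$$

Only logits with a peripheral endpoint change, each by $O(h\lambda)$. The Kullback–Leibler divergence between the two network laws is therefore at most $Cnh^2\lambda^2\bar d$.

Put $S'=I-\gamma'W'$, where $W'_{ij}=W_{ij}\{1+O(h)\}$ are the perturbed weights. Under the original law, $y\sim N(\mu,\sigma^{*2}I)$ with $\mu=X\beta^*+Z^*\eta^*$. Since $\operatorname{tr}W'=0$, the divergence of this law from the perturbed response law is

$$-\log\det S'+\tfrac12\gamma'^2\|W'\|_F^2+\frac{\|S'\mu-X\beta'-Z'\eta'\|^2}{2\sigma^{*2}}.$$

The first two terms are $O(h^2\|W\|_F^2)$. Entry $i$ of the vector in the last term is $-h(1-\lambda1_{i\in\mathcal P})c_i^\top b+O(h^2)$. The total divergence is thus at most

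$$nh^2\Big\{\frac{(1-\lambda)^2b_\gamma}{2\sigma^{*2}}+C\lambda^2\bar d+C\Big(h+\frac{m+\|W\|_F^2}n\Big)\Big\}.\tag{A15}$$

For (i), take $\lambda=1$ and let $\sqrt nh\to\infty$ so slowly that (A15) tends to zero. The total variation distance between the two laws then tends to zero, while $\sqrt n|\gamma'-\gamma^*|\to\infty$. No estimator can be root-$n$ consistent under both.

For (ii), take $h=n^{-1/2}$ and a small fixed $\lambda>0$. Then (A15) is eventually at most $(1-c)b_\gamma/(2\sigma^{*2})$. Pass to a subsequence on which $b_\gamma/\sigma^{*2}\to a^2$ with $a>0$. If the stated estimator existed, $\sqrt n\hat\gamma/(V_n)_{\gamma\gamma}^{1/2}$ would have the limits $N(0,1)$ and $N(a,1)$ under the two sequences. Their divergence is $a^2/2$. Divergence does not increase on passing to a statistic, and it is lower semicontinuous under weak convergence. Hence $a^2/2\le(1-c)a^2/2$, a contradiction. ∎

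## Section III. Auxiliary lemmas and proofs

**Lemma A1.** *Assumption 1 implies the conclusion of Theorem 1(i).*

**Proof.** All node indices lie in $\mathcal R$, and each bound below holds with probability tending to one. The bound $4m/L$ on the number of dyads follows from Chernoff's inequality.

*Node effects.* Put $A=\max_j|\alpha_j^*|$. We have

$$p_{jl}(1-p_{j_0l})\asymp\exp\{-(\alpha_j^*+\alpha_l^*)_--(\alpha_{j_0}^*+\alpha_l^*)_+\}\ge e^{-2A}.$$

Indeed, if both parts in the exponent are positive, they sum to $\alpha_{j_0}^*-\alpha_j^*\le2A$. Otherwise only one is present, and it is at most $2A$. The same holds with $j$ and $j_0$ exchanged.

Thus $N_j^\pm$ are sums of independent indicators with means at least $cs/L^2$. By Chernoff's inequality, all of them are within a factor of two of their means. Corresponding terms of the two means have ratio $e^{\theta_{jl}-\theta_{j_0l}}$. Hence

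$$|\log(N_j^+/N_j^-)-(\alpha_j^*-\alpha_{j_0}^*)|\le C_1:=2R_Z^2+\log4.$$

Given $\mathcal A_1$, Chebyshev's inequality gives $\sum_{\mathcal A_1}(a_e-p_e)=o_p(\sum_{\mathcal A_1}w_e)$, since the last sum diverges. Suppose $x-\alpha_{j_0}^*>C_1+(R_Z^2+1)/2$. Then every $\check\alpha_j+\check\alpha_l$ exceeds $\theta_{jl}+1$, and $\operatorname{expit}(\theta_{jl}+1)-p_{jl}\ge w_{jl}/3$. So $x$ cannot solve its equation. The opposite deviation is symmetric. Therefore $\max_j|\check\alpha_j-\alpha_j^*|\le5R_Z^2+4\le B$.

Consequently $\check w_{jl}\asymp w_{jl}$. Also $\ell_{jl}''\asymp1$ at every logit that is feasible in steps 3 and 4 of Algorithm 1.

*Mean-square accuracy.* The pair $(\alpha^*,Z^*Z^{*\top})$ is feasible in step 3. Let $\Delta$ be the fitted logit matrix minus the true one, with diagonals included. It is the Gram matrix between two families of uniformly bounded vectors. Taking tensor squares of these vectors shows the same for its entrywise square $\Delta\circ\Delta$. Both matrices therefore have nuclear norm at most $Cm$.

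Let $\mathsf M$ be the symmetric indicator matrix of $\mathcal A_2$, and put $\mathsf N_{jl}=\mathsf M_{jl}(a_{jl}-p_{jl})/\check w_{jl}$. Optimality and $\ell_{jl}''\ge c$ give

$$c\sum_{j,l}\mathsf M_{jl}\Delta_{jl}^2\le\sum_{j,l}\mathsf N_{jl}\Delta_{jl}\le Cm\|\mathsf N\|.$$

Given the assignments and the edges in $\mathcal A_1$, the entries of $\mathsf N$ above the diagonal are independent and centered. They are bounded by $Cm/s$, and the row variances are at most $Cm^2/(Ls)$. Bernstein's inequality gives $\|\mathsf N\|\le Cm/\sqrt s$. It also gives $\|\mathsf M-\mathbf1\mathbf1^\top/L\|\le C\sqrt m$. Hence

$$\|\Delta\|_F^2/L\le C(m^2/\sqrt s+m^{3/2}),\qquad\text{so}\qquad\|\Delta\|_F\le Cm\varepsilon_1,\quad\varepsilon_1=L^{-9/2}.$$

The additive part of $\Delta$ is orthogonal to its doubly centered part $\bar H-Z^*Z^{*\top}$. Truncation to rank $r$ at most doubles the Frobenius error of the latter. By the lemma of Tu et al., there is an orthogonal $O_1$ such that

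$$\sum_l\|\bar\nu_l-\nu_l^\bullet\|^2\le Cm\varepsilon_1^2,\qquad \bar\nu_l=(\bar\alpha_l,\bar z_l),\quad\nu_l^\bullet=(\alpha_l^*,O_1^\top z_l^*).$$

Moreover, $\|\bar z_l\|^2\le\bar H_{ll}\le B$.

*Uniform accuracy.* Condition on $\mathcal A_1$, $\mathcal A_2$ and their edges. Every other dyad lies in $\mathcal A_3$ independently with probability $1/(L-2)$. The Gram matrix of the vectors $(1,\bar z_l)$ is at least $cmI$, even after $O(m/L)$ of them are removed. By Bernstein's inequality, the Hessian of the loss of node $j$ in step 4 is at least $c(m/L)I$ on its feasible set.

At $\nu_j^\bullet$, the gradient has two parts. The part caused by replacing $\nu_l^\bullet$ with $\bar\nu_l$ has norm at most

$$C\sum_{l:\{j,l\}\in\mathcal A_3}\|\bar\nu_l-\nu_l^\bullet\|\le C(m\varepsilon_1/L+L).$$

The centered noise part has norm at most $Cm/\sqrt s$. Both bounds follow from Bernstein's inequality, simultaneously for all $j$. By strong convexity, each minimizer is within $C(\varepsilon_1+L^2/m+L/\sqrt s)\le C\varepsilon_1$ of $\nu_j^\bullet$.

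Centering preserves this order. Finally,

$$\|Z^*(O-O_1)\|_F\le2\|\tilde Z-Z^*O_1\|_F\le C\sqrt m\,\varepsilon_1,$$

so $\|O-O_1\|\le C\varepsilon_1$. Since $\varepsilon_1=o(L^{-4})$, the lemma follows. ∎

**Lemma A2.** *Under Assumption 1, the following hold.*

*(a) $\|(u_e)_j\|\le C(m^{-1}1_{j\in e}+m^{-2})$.*

*(b) The map $\Psi$ is holomorphic on $|g|_\infty<\varrho$. There, $|\Psi(g)|_\infty\le2\varrho$ and $\|D\Psi(g)[v]_j\|\le2\|v_j\|+C|v|_1/m$.*

*(c) The vector $g^*=\sum_{e\in\mathcal M}u_e(p_e-\tilde p_e)/\tilde w_e$ satisfies $|g^*|_\infty\le2L^{-4}$ and $\tilde\nu+\Psi(g^*)=\nu^*$.*

**Proof.** The rows of $\tilde Z$ are bounded and $S\succeq cmI$. In (4) we thus have $\|N\|_F\le Cm^{-1}\sum_{k,l}|Y_{kl}|$, and

$$\|(\Pi Y)_j\|\le\frac Cm\sum_l|Y_{jl}|+\frac C{m^2}\sum_{k,l}|Y_{kl}|.\tag{A16}$$

This proves (a).

Let $|\delta|_\infty<3\varrho$. By (A1), $DK(\delta)[v]=\Pi Y$ for a symmetric $Y$ with $|Y_{jl}|\le C\iota_{jl}(\|v_j\|+\|v_l\|)$. Here $\iota_{jl}=\varrho$ on $\mathcal M$, and $\iota_{jl}=1$ elsewhere, including on the diagonal. The row sums of $\iota$ are at most $Cm/L$. By (A16), $DK(\delta)$ has operator norm at most $C/L$ for both $|\cdot|_\infty$ and $|\cdot|_1$, and

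$$\|DK(\delta)[v]_j\|\le\tfrac12\|v_j\|+C|v|_1/m.\tag{A17}$$

Since $K(0)=0$, the map $\delta\mapsto g-K(\delta)$ is a contraction of the ball $|\delta|_\infty\le2\varrho$ whenever $|g|_\infty<\varrho$. Its iterates are holomorphic in $g$ and converge uniformly to $\Psi(g)$. The derivative $v'=D\Psi(g)[v]$ solves $v'=v-DK(\Psi(g))[v']$. Thus $|v'|_1\le2|v|_1$, and (A17) gives (b).

For (c), let $\delta^*=\nu^*-\tilde\nu=(h,E)$. Both sets of positions are centered, so $E^\top\mathbf1=0$. The Procrustes choice of $O$ makes $\tilde Z^\top E$ symmetric. Substituting $Y=\dot\Theta[\delta^*]$ into (4) gives $N=\tilde Z^\top E$ and $\Pi Y=\delta^*$. Hence $g^*=\delta^*+K(\delta^*)$. The contraction bound and uniqueness of the fixed point prove (c). ∎

**Lemma A3.** *In case (A), under Assumption 1, put $\chi_j=\sum_{i\ne j}w_{ij}/d_i$. Then*

$$\sum_j\chi_j\le n,\qquad(1+\chi_j)\sum_{l\ne j}\frac1{w_{jl}}\le\frac{Cn^2}s,\qquad\|W\|_{\max}\le\frac Cs,\qquad\operatorname{tr}(W^2)\le CL^2.$$

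**Proof.** The first and third bounds follow from $cs/n\le w_{ij}\le p_{ij}\le1$.

For the second, put $A=\max_j|\alpha_j^*|$. We claim that

$$|\alpha_j^*+\alpha_l^*|+(\alpha_i^*+\alpha_l^*)_-\le|\alpha_i^*+\alpha_j^*|+2A.$$

This is clear if $\alpha_i^*+\alpha_l^*\ge0$. Otherwise, the left side equals $(\alpha_i^*+\alpha_j^*)-2\alpha_i^*$ or $-(\alpha_i^*+\alpha_j^*)-2\alpha_l^*$, according to the sign of $\alpha_j^*+\alpha_l^*$. In both cases the claim holds.

Exponentiating gives $w_{ij}/w_{jl}\le C(n/s)p_{il}$ for distinct $i,j,l$. Adding the term $l=i$, we obtain

$$\sum_{l\ne j}\frac{w_{ij}}{d_iw_{jl}}\le\frac{Cn}s+\frac1{d_i}\le\frac{Cn}s.$$

Summing over $i$ and adding $\sum_{l\ne j}1/w_{jl}\le Cn^2/s$ gives the second bound.

For the trace, group the nodes by $\lfloor\alpha_j^*\rfloor$. There are at most $CL$ groups, since $A\le L/2$. Let $n_j$ be the size of the group of $j$. For $i\ne j$, that group contains at least $n_j/2$ nodes $l\ne i$, and each has $p_{il}\asymp p_{ij}$. Hence $W_{ij}\le C/n_j$, and $\operatorname{tr}(W^2)\le C(\sum_j1/n_j)^2\le CL^2$. ∎

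**Lemma A4.** *Under Assumptions 1 and 4, the following hold.*

*(a) The cube $\mathcal Q$ lies in a fixed bounded set, $\sum_j\pi_j=1$, $\pi_j\le C/m$, $M(z_i^*)\asymp1$ and $\|C_\Phi\|_F\le C$.*

*(b) On $\mathcal D$, we have $\|\Gamma(\nu)-I\|\le C/L$. Each entry of $\Gamma(\cdot)$ is admissible with $b_j=L^C/m$. Also, $\|\psi\|\le(L+1)^r$ on $\mathcal Q$, and $\sum_j\pi_j\|A^\top\psi(\tilde z_j)\|^2\le2\|A\|_F^2$ for every matrix $A$.*

*(c) $\|\hat\Gamma-\Gamma(\nu^*)\|=O_p(L^Cn^{-1/2})$.*

*(d) Define $f_i$ by requiring $f_i^\top\psi(u)$ to be the Taylor polynomial of $e^{z_i^{*\top}u}/M(z_i^*)$ at zero of total degree $L$. On any fixed bounded complex set, its error is $O(n^{-2})$ and its derivatives of any fixed order are bounded, uniformly in $i$. Moreover, $\|f_i\|\le C$ and $C_\Phi^\top f_i=(1,z_i^{*\top})^\top+O(n^{-2})$.*

**Proof.** (a) The cube of the tiling that contains the center of the ball in Assumption 4(a) lies within that ball. In each of its cells, the concentric ball of radius $h_0\varrho/4$ holds at least $cm\varrho^r$ true hub positions. Their pilot positions lie in the same cell, because $L^{-4}<h_0\varrho/4$.

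By the choice of $\mathcal Q$, each cell of $\mathcal Q$ then holds at least $cm\varrho^r$ pilot positions. This gives $\pi_j\le C/m$. The cube contains pilot positions, so it lies in a fixed bounded set. The bounds on $M$ and $C_\Phi$ follow from $\phi\ge0$, $\langle\phi\rangle=1$ and Parseval's identity.

(b) The orthonormal Legendre polynomials on $[-1,1]$ satisfy

$$|\psi_k|\le\sqrt{2k+1},\qquad\psi_k'=\sum_{l<k,\ k-l\text{ odd}}\sqrt{(2k+1)(2l+1)}\,\psi_l.$$

Thus $\|\psi\|\le(L+1)^r$ on $\mathcal Q$. Also, each partial derivative has operator norm at most $CL^2$ on the span of $\psi$, with the norm $\|P\|_{\mathcal Q}=\langle|P|^2\rangle^{1/2}$.

For $P$ in this span, let $\operatorname{osc}P(u)$ be the supremum of $|P(u+h)-P(u)|$ over complex $h$ with $\|h\|_\infty\le4\varrho$. Taylor's formula, summed over multi-indices $k$, gives

$$\|\operatorname{osc}P\|_{\mathcal Q}\le\sum_{k\ne0}\frac{(CL^2\varrho)^{|k|}}{k!}\|P\|_{\mathcal Q}\le\frac CL\|P\|_{\mathcal Q}.\tag{A18}$$

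The same expansion bounds $P$ and $\nabla P$ by $L^C\|P\|_{\mathcal Q}$ at all these points $u+h$. This gives the stated $b_j$.

Now draw $u$ uniformly from $\mathcal Q$, and draw $j$ uniformly among the nodes whose pilot position lies in the cell of $u$. Then $j$ has law $\pi$. For $\nu\in\mathcal D$, both $z_j$ and $\tilde z_j$ are within $4\varrho$ of $u$ in the maximum norm, and $e^{\alpha_j-\tilde\alpha_j}=1+O(\varrho)$. By (A18) and the Cauchy–Schwarz inequality,

$$\Big|\sum_j\pi_je^{\alpha_j-\tilde\alpha_j}P_1(z_j)P_2(\tilde z_j)-\langle P_1P_2\rangle\Big|\le\frac CL\|P_1\|_{\mathcal Q}\|P_2\|_{\mathcal Q}$$

for all $P_1,P_2$ in the span. This says that $\|\Gamma(\nu)-I\|\le C/L$. The last assertion follows from $\Gamma(\tilde\nu)=\sum_j\pi_j\psi(\tilde z_j)^{\otimes2}\preceq2I$.

(c) Apply Theorem 1 to the $(L+1)^{2r}$ entries of $\Gamma(\cdot)$, and use $ms\ge c_0n$.

(d) The Taylor remainder is at most $C^L/L!=O(n^{-2})$, and the exponential series bounds the derivatives. Parseval's identity gives $\|f_i\|\le C$. Finally, $C_\Phi^\top f_i=\langle\Phi\,\psi^\top f_i\rangle$, so the last assertion follows from (3). ∎

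**Lemma A5.** *Suppose Assumptions 1 and 2 hold. Let $\mathcal I$ contain $n-o(n)$ nodes, and let $\kappa_i\in[c,C]$ be nonrandom. Assume $\|W\|_{\max}\to0$ and $\sum_{i\in\mathcal I}(W^2)_{ii}=o(\sqrt n)$. With sums over $i\in\mathcal I$, the following hold.*

*(a) $\max_i\mathbb E\|q^*(v_i^{\otimes2})-\xi_i\|^2\to0$ and $\sum_i\kappa_i\{q^*(v_i^{\otimes2})-\xi_i\}=o_p(\sqrt n)$.*

*(b) Let $\Lambda$ be nonrandom and row-stochastic, with $\|\Lambda\|_{\max}\to0$. Let $P_i$ be polynomials of bounded degree, with bounded nonrandom coefficients, in $y_i$, $(Wy)_i$, $(\Lambda y)_i$ and $\sum_j\Lambda_{ij}y_j^2$. Then $n^{-1}\sum_i(P_i-\mathbb EP_i)=o_p(1)$.*

*(c) Suppose $\hat\Sigma=n^{-1}\sum_i\kappa_iv_i^{\otimes2}+o_p(1)$ and $q^*(\hat\Sigma)=O_p(n^{-1/2})$. Put $J_\kappa=n^{-1}\sum_i\kappa_i\operatorname{diag}(c_i^{\otimes2},-\sigma^{*4})$. Then $J_\kappa$ and its inverse are bounded, $\hat J-J_\kappa=o_p(1)$, and*

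$$\hat\zeta-\zeta^*=J_\kappa^{-1}q^*(\hat\Sigma)+o_p(n^{-1/2}).$$

**Proof.** We have $Wy=W\mu+Q\epsilon$ and $y=\mu+\epsilon+\gamma^*Q\epsilon$, where $Q=\sum_{k\ge1}(\gamma^*)^{k-1}W^k$. The absolute row sums of $Q$ are bounded, and $\|Q\|_{\max}\le C\|W\|_{\max}$. Hence the Euclidean norms of its rows tend to zero uniformly. Every moment of $(Q\epsilon)_i$ therefore tends to zero, uniformly in $i$.

(a) The vectors $q^*(v_i^{\otimes2})$ and $\xi_i$ differ only by $\epsilon_i(Q\epsilon)_i$ in the $\gamma$ coordinate. This gives the first claim. The quadratic form $\sum_i\kappa_i\epsilon_i(Q\epsilon)_i$ has variance at most $C\|Q\|_F^2=o(n)$ and mean $\sigma^{*2}\sum_i\kappa_iQ_{ii}$.

The matrix $W$ has zero diagonal and is diagonally similar to a symmetric matrix of norm at most one. Thus $|(W^k)_{ii}|\le(W^2)_{ii}$ for $k\ge2$, and $|Q_{ii}|\le C(W^2)_{ii}$. The mean is therefore $o(\sqrt n)$.

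(b) Up to errors that tend to zero in every moment, uniformly in $i$, the four arguments of $P_i$ equal

$$\mu_i+\epsilon_i,\qquad(W\mu)_i,\qquad(\Lambda\mu)_i,\qquad\sum_j\Lambda_{ij}\mu_j^2+\sigma^{*2}.$$

After this replacement the $P_i$ are independent with bounded variances, and Chebyshev's inequality applies.

(c) The bounds on $J_\kappa$ follow from Assumption 2, since the $c_i$ are bounded and only $o(n)$ nodes are omitted. The moment bounds on $Q\epsilon$ give $\hat\Sigma_{cc}=n^{-1}\sum_i\kappa_ic_i^{\otimes2}+o_p(1)$. Also $\hat\Sigma_{00}=n^{-1}\sum_i\kappa_i+o_p(1)$.

Write $q^*(\hat\Sigma)=(q_c^\top,q_0)^\top$. The estimating equations give the exact identities

$$\hat\Sigma_{cc}(\hat\vartheta-\vartheta^*)=q_c,\qquad\hat\Sigma_{00}(\hat\sigma^2-\sigma^{*2})=q_0-q_c^\top\hat\Sigma_{cc}^{-1}q_c.$$

The last term is $O_p(1/n)$. Since $\hat\tau-\tau^*=-(\hat\sigma^2-\sigma^{*2})/(\hat\sigma^2\sigma^{*2})$, the conclusions follow. ∎
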